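# Robust Functional Output Regression: Limits of Dictionaries Learnt from the Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection learning (Bouche et al., 2021) predicts functions in the span of $d$ atoms. The atoms may be learnt from the output functions, and the square loss may be replaced by a robust integral loss. We show that these two options combine badly for outputs bounded by one with no smoothness assumption.

Take any differentiable, even, convex ground loss with a unique minimum that is not quadratic on $[-2,2]$. The worst-case approximation error of a dictionary chosen from the outputs alone then decays more slowly than every power of $d$. This holds with binary inputs, with the output distribution known, and with outputs that far fewer than $d$ atoms reproduce exactly. For the square loss, principal components give a polynomial rate.

For the logcosh loss with parameter $\gamma\in[1,\infty]$ and a fixed finite number of input values, we construct dictionaries that match the lower bound up to constants in the exponent. For large $d$, the optimal error is $\exp(-\Theta(\log\log d+e^{-\gamma}\sqrt{\log d}))$.

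## 1 INTRODUCTION

In biomedical imaging, acoustics or climate studies, the quantity to predict is often a whole curve. Functional output regression (FOR) treats that curve as an element of a function space (Ramsay and Silverman, 2005). Two practical needs then arise: the curves must be represented compactly, and the fit must withstand corrupted measurements.

Bouche et al. (2021) address both with *projection learning* (PL). Predictions are expanded on a dictionary, which is either fixed or learnt once from the training outputs. The coefficients are then fitted with a functional loss, such as the robust integral logcosh loss. Their criterion for a good dictionary is that its span approximates the outputs. For the square loss and fully observed outputs, they bound the excess risk relative to the best model on the dictionary by $O(\sqrt{d/n})$, with $n$ the sample size. They leave open the error caused by the dictionary itself.

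In this paper we study that error. A conditional mean is an average of outputs, so their criterion suits the square loss. The target of a robust loss depends nonlinearly on the outputs and can leave their span. One might hope to compensate with more atoms or a better dictionary learning algorithm. We show that, in the worst case, no polynomial rate can be recovered unless the dictionary also uses the inputs.

**Contributions.** All results concern outputs bounded by one and even convex ground losses that vanish only at zero.

- For every differentiable loss that is not quadratic on $[-2,2]$, we rule out polynomial rates, already with two input values.
- If that loss is also Lipschitz and the input takes $N$ values, the worst-case error vanishes if and only if $\log d/\log N\to\infty$. With access to the inputs, $N$ atoms give zero error.
- For the logcosh loss with $\gamma\ge1$ and the absolute loss, we determine the logarithm of the error up to constant factors, for fixed $N$ and large $d$.
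- The lower bounds carry over to vector-valued reproducing kernel Hilbert spaces (vv-RKHSs), where we prove an inverse polylogarithmic upper bound for Lipschitz losses.

The upper bounds assume that the output distribution is known. The lower bounds hold even then.

**Notations and context.** We write $[N]=\{1,\dots,N\}$ and $\mathsf L^2=\mathsf L^2([0,1])$. Random functions are taken jointly measurable. A dictionary is a family $\phi\in(\mathsf L^2)^d$, and $\Phi u=\sum_l u_l\phi_l$. No other condition is placed on the atoms. Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change between occurrences.

## 2 PROJECTION LEARNING WITH INTEGRAL LOSSES

### 2.1 Functional output regression

Let $(\mathsf X,\mathsf Y)$ have distribution $\rho$ on $\mathcal X\times\mathsf L^2$. The risk of a regressor $f:\mathcal X\to\mathsf L^2$ is
$$\mathcal R(f)=\mathbb E\int_0^1\psi\big(f(\mathsf X)(\theta)-\mathsf Y(\theta)\big)\,\mathrm d\theta .$$
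Two assumptions hold throughout.

**Assumption 2.1.** Almost surely, $|\mathsf Y|\le1$.

**Assumption 2.2.** The function $\psi:\mathbb R\to\mathbb R$ is convex and even, with $\psi(0)=0$ and $\psi(u)>0$ for $u\ne0$.

Examples include the square loss, the Huber loss, and the logcosh losses
$$\psi_\gamma(u)=\gamma^{-1}\log\cosh(\gamma u),\qquad \psi_\infty(u)=|u|.$$

*Remark.* Assumption 2.1 is the boundedness assumption of Bouche et al. with $L=1$. For outputs bounded by $L$, rescaling replaces $\gamma$ by $\gamma L$. As in their analysis, no smoothness is imposed. Our lower bounds rely on this.

### 2.2 Approximation error

PL uses regressors $\Phi\circ h$ with $h:\mathcal X\to\mathbb R^d$. For $\mathcal X=[N]$, we define
$$\mathrm{app}(\phi,\rho)=\inf_h\mathcal R(\Phi\circ h)-\inf_f\mathcal R(f).$$
Both infima are unrestricted. A lower bound on this quantity therefore applies to every hypothesis class, penalty and optimizer used for $h$.

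## 3 DICTIONARIES

### 3.1 Output-based dictionaries

We let the dictionary be random and depend on the exact distribution $Q$ of $\mathsf Y$.

**Definition 3.1. (Optimal output-based error)** For $N\ge2$,
$$\mathsf A_N(\psi,d)=\sup_Q\ \inf_\pi\ \sup_\rho\ \mathbb E_{\phi\sim\pi}\,\mathrm{app}(\phi,\rho).$$
Here $\pi$ ranges over distributions on dictionaries of size $d$, and $\rho$ over distributions on $[N]\times\mathsf L^2$ with output marginal $Q$.

This quantity is nondecreasing in $N$. It covers fixed bases and random features. It also covers functional principal component analysis (FPCA) and any dictionary learning algorithm run on i.i.d. training outputs, since the distribution of the result depends on $\rho$ only through $Q$. Cross-validation among several such dictionaries is covered by taking their union.

### 3.2 A family of hard outputs

Let $y_1,\dots,y_K$ be the first $K$ Rademacher functions, and let $\mathsf Y$ be uniform among them. Each output is then a single atom of an orthonormal family, which is an ideal case for dictionary learning. The input tells whether the index of $\mathsf Y$ lies in a set $S$.

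For the absolute loss, the best prediction on that event is the pointwise majority of $(y_j)_{j\in S}$. For $S=\{1,2,3\}$ it equals
$$\tfrac12(y_1+y_2+y_3-y_1y_2y_3).$$
The outputs carry no information about $S$. The dictionary must therefore prepare for all the products $\prod_{j\in S}y_j$, and these are orthogonal. Our lower bounds extend this observation to general losses.

### 3.3 Pooled FPCA

For the upper bounds with finitely many inputs, we draw independent outputs $\mathsf Y_1,\dots,\mathsf Y_D$ from $Q$ and combine them pointwise:
$$\mathsf G(\theta)=U(\mathsf Y_1(\theta),\dots,\mathsf Y_D(\theta)).$$
The atoms are the leading eigenfunctions of $\mathbb E[\mathsf G\otimes\mathsf G]$, collected over several values of $D$. The function $U$ depends only on the loss and on $D$. Uncentered FPCA is the case $D=1$, $U(y)=y$.

## 4 THEORETICAL ANALYSIS

We first treat general losses, then the logcosh family, and finally general inputs. The proofs are in Section C of the Supplement.

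### 4.1 General losses

The square loss provides the baseline.

**Proposition 4.1.** For $\psi(u)=u^2$, FPCA gives $\mathsf A_N(\psi,d)\le N/d$.

Our first main result shows how special this case is.

**Proposition 4.2. (No polynomial rate)** Suppose that $\psi$ is differentiable and is not a multiple of $u^2$ on $[-2,2]$. For every $a>0$ there are $c',C'>0$, depending only on $a$ and $\psi$, such that for all $d\ge1$,
$$\mathsf A_2(\psi,d)\ge c'd^{-a},\qquad\text{and}\qquad \mathsf A_N(\psi,d)\ge c'\ \text{ whenever } N\ge C'd^{a}.$$
Both bounds hold for an output distribution supported on at most $C'd^a$ functions.

*Remark.* Consider any PL estimator with such a loss and an output-based dictionary of size $d\le n^{O(1)}$. Its worst-case expected excess over the Bayes risk is at least $n^{-o(1)}$, even for binary inputs. This does not contradict the bounds of Bouche et al., which concern the square loss and a comparator in the span. It shows that they cannot be extended to a polynomial guarantee for robust losses that includes the approximation error.

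**Proposition 4.3.** If $\psi$ is 1-Lipschitz, then for $N\ge2$ and $d\ge16$,
$$\mathsf A_N(\psi,d)\le C\,\frac{\log N}{\log d}.$$
If $\psi$ also satisfies the hypotheses of Proposition 4.2, then along any sequence of such pairs $(N,d)$, we have $\mathsf A_N(\psi,d)\to0$ if and only if $\log d/\log N\to\infty$.

By comparison, the $N$ conditional risk minimizers form a dictionary with zero approximation error.

### 4.2 Logcosh and absolute losses

**Proposition 4.4. (Logcosh rate)** Let $\gamma\in[1,\infty]$, $N\ge2$ and $d\ge16$, and set $\alpha=e^{-\gamma}\sqrt{\log d}$. Then
$$\frac{c\,e^{-50\alpha}}{(\log d)^{3}}\ \le\ \mathsf A_N(\psi_\gamma,d)\ \le\ \frac{CN\,e^{-\alpha/52}}{(\log d)^{1/2}}.$$
For the absolute loss, more precisely,
$$\frac{c}{(\log d)^{3/2}}\le\mathsf A_N(\psi_\infty,d)\le\frac{C\log N}{\log d}.$$
The lower bounds hold for outputs uniformly distributed on at most $Ce^{30\alpha}\log d$ orthonormal functions.

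For fixed $N$ and large $d$ we thus have, uniformly in $\gamma\ge1$,
$$\log\frac1{\mathsf A_N(\psi_\gamma,d)}\asymp\log\log d+e^{-\gamma}\sqrt{\log d}.$$

*Remark.* The lower bound is of order $(\log d)^{-3}$ for all $d\le\exp(e^{2\gamma})$. Smoothing the absolute loss therefore cannot improve on polylogarithmic decay before the dictionary is doubly exponential in $\gamma$. Bouche et al. use values of $\gamma$ up to 25.

### 4.3 Vv-RKHS setting

Let $k$ be a measurable scalar kernel on an arbitrary input space, with separable RKHS and $k(x,x)\le1$. Let $\mathcal B_k$ be the ball of radius 2 in the RKHS of $\mathsf L^2$-valued functions with kernel $k\,\mathsf I$. We define $\mathsf A_{\rm ker}(\psi,d)$ as in Definition 3.1, with two changes. The inner supremum also runs over $(\mathcal X,k)$, and the comparator is $\inf_{f\in\mathcal B_k}\mathcal R(f)$.

**Proposition 4.5.** Let $d\ge16$.

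1. $\mathsf A_{\rm ker}(\psi,d)\ge\mathsf A_2(\psi,d)$.
2. For $\psi(u)=u^2$, we have $\mathsf A_{\rm ker}(\psi,d)\le4/\sqrt d$.
3. For 1-Lipschitz $\psi$, we have $\mathsf A_{\rm ker}(\psi,d)\le C\sqrt{\log\log d/\log d}$.
4. For 1-Lipschitz $\psi$ and any $(k,\rho)$, dictionaries that may depend on $(k,\rho)$ achieve
$$\inf_{\phi,h}\mathcal R(\Phi\circ h)\le\inf_{f\in\mathcal B_k}\mathcal R(f)+2/\sqrt d.$$

For the absolute loss, accuracy $\varepsilon$ thus takes $\exp(\varepsilon^{-\Theta(1)})$ output-based atoms in the worst case, whereas $O(\varepsilon^{-2})$ atoms suffice when the inputs are used.

### 4.4 Related works

**Output representations.** Brogat-Motte et al. (2022) analyze reduced-rank regression for the square loss, with a subspace learnt from input-output pairs. Laforgue et al. (2020) show that for certain robust losses built on the Hilbert norm, and suitable kernels, the solution can be expressed in the span of the training outputs. Lambert et al. (2022) handle further functional losses through splines or kernel eigenfunctions. We know of no earlier lower bound for output-based dictionaries under integral losses. Proposition 4.1 and items 2 and 4 of Proposition 4.5 are standard spectral arguments, included for comparison.

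**Dimension lower bounds.** Klivans and Sherstov (2010) prove that pointwise approximation of all majority functions requires exponential dimension. Kamath et al. (2020) give average-case dimension lower bounds, notably for the square loss. Our lower bound borrows two ideas:

- placing a dual polynomial on many subsets of variables, as in the pattern matrix method (Sherstov, 2011);
- using bounded dual witnesses, as in Dachman-Soled et al. (2015).

Here the targets must come from conditioning one known distribution, and the error is an excess risk for a general convex loss. The classification of losses and the two-sided logcosh rate are, to our knowledge, new.

**Other tools.** Replacing a threshold by a polynomial to obtain a linear method goes back at least to Kalai et al. (2008) and Shalev-Shwartz et al. (2011). That level sets of a risk minimizer lie in hyperplanes is a basic fact of elicitation theory (Osband, 1985).

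## 5 CONCLUSION

For bounded outputs without smoothness constraints, reconstructing the outputs is an adequate goal for a dictionary under the square loss, but not under the robust losses studied here. In the worst case, polynomial approximation rates for these losses require atoms chosen with the help of the inputs.

Three questions remain open. For the absolute loss, the exponent of $\log d$ is only located between 1 and 3/2 for finitely many inputs, and between 1/2 and 3/2 in the vv-RKHS setting. We have not determined the constant multiplying $\alpha$ in Proposition 4.4. Finally, for finite $\gamma$ our matching upper bound covers only finitely many inputs.

---

# SUPPLEMENTARY MATERIAL

Section A reduces the lower bounds to finding certain witnesses and constructs them. Section B analyzes pooled FPCA. Section C proves the propositions of Section 4.

For a probability measure $\nu$ on $[-1,1]$, we write
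$$\Lambda(\nu,t)=\int\psi(t-y)\,\mathrm d\nu(y),\qquad\Lambda^*(\nu)=\min_t\Lambda(\nu,t).$$
Since $\psi$ is strictly increasing on $\mathbb R_+$, all minimizers lie in $[-1,1]$. In this notation, a vector $z\in[-1,1]^s$ stands for its empirical measure. We set $\ell=\log d$ and $\sigma=e^{-2\gamma}$, so that $\alpha=\sqrt{\sigma\ell}$.

## A SUPPORTING RESULTS FOR THE LOWER BOUNDS

### A.1 From witnesses to arbitrary dictionaries

**Definition A.1. (Witness)** Let $\mathcal E\subset[-1,1]$ be finite and let $Z$ be uniform on $\mathcal E^s$. A witness of order $D$ is a function $w:\mathcal E^s\to\mathbb R$ such that $w(Z)$ is orthogonal to every function of fewer than $D$ coordinates of $Z$. Its value is
$$\mathrm{val}(w)=\mathbb E\,\kappa(Z),\qquad\kappa(z)=\inf_{t\in\mathbb R}\{\Lambda(z,t)-\Lambda^*(z)-w(z)t\}.$$

**Lemma A.1.** Let $w$ be a witness of order $D$ with positive value, and let $W=\max|w|$. Let $M\ge2$ be an integer with $M^{D/3}\ge6dW/\mathrm{val}(w)$. Then
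$$\mathsf A_2(\psi,d)\ge\frac{\mathrm{val}(w)}{2M},\qquad\mathsf A_M(\psi,d)\ge\frac{\mathrm{val}(w)}2.$$
Both bounds hold for $Q$ uniform on $Ms$ functions, which are orthonormal if $\mathcal E=\{-1,1\}$.

*Proof.* Let $K=Ms$. Using the digits of $\theta$, choose $y_1,\dots,y_K:[0,1]\to\mathcal E$ that are independent and uniform under Lebesgue measure. Let $Q$ be uniform on these functions. For $S\subset[K]$ of size $s$, put $y_S=(y_j)_{j\in S}$ and
$$\Delta_S(f)=\int_0^1\big[\Lambda(y_S(\theta),f(\theta))-\Lambda^*(y_S(\theta))\big]\mathrm d\theta.$$
We claim that for every subspace $V\subset\mathsf L^2$ of dimension at most $d$, and $S$ uniformly distributed,
$$\mathbb E_S\inf_{f\in V}\Delta_S(f)\ge\mathrm{val}(w)-3dWM^{-D/3}.\tag{1}$$

*Bounding $f$.* We may restrict the infimum to those $f$ with $\Delta_S(f)\le\Delta_S(0)$. Jensen's inequality then gives $\psi\big(s^{-1}\sum_{j\in S}\|f-y_j\|_1\big)\le\psi(1)$. Hence $\|f\|_1\le2$.

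*Truncating the atoms.* By Auerbach's lemma, $V$ has a basis $(u_l)$ with $\|u_l\|_1=1$ in which every coordinate of $f$ is at most $\|f\|_1$ in absolute value. Put $H=M^{D/3}$ and $B=\{\theta:\max_l|u_l(\theta)|\le H\}$. Then
$$|B^c|\le d/H,\qquad\|u_l1_B\|_2^2\le H.$$
Taking for $t$ a minimizer of $\Lambda(z,\cdot)$ shows that $\kappa\le W$. The integrand of $\Delta_S$ is nonnegative, so
$$\Delta_S(f)\ge\int_B\big[\kappa(y_S)+w(y_S)f\big]\ge\mathrm{val}(w)-\frac{dW}H-2\sum_l|\langle w(y_S),u_l1_B\rangle|.\tag{2}$$

*Averaging over $S$.* For $u\in\mathsf L^2$, let $\sum_{T\subset[K]}u^{(T)}$ be the orthogonal Hoeffding decomposition of $\mathbb E[u\mid y_1,\dots,y_K]$. The only nonzero components of $w(y_S)$ have $T\subset S$ and $|T|\ge D$. Thus
$$\langle w(y_S),u\rangle^2\le W^2\sum_{T\subset S,\ |T|\ge D}\|u^{(T)}\|_2^2.$$
Since $\mathbb P(T\subset S)\le M^{-|T|}$, we get $\mathbb E_S|\langle w(y_S),u_l1_B\rangle|\le WM^{-D/2}\sqrt H=WM^{-D/3}$. Inserting this in (2) proves (1).

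*Choosing the inputs.* Let $J$ be uniform on $[K]$ and $\mathsf Y=y_J$. If $\mathsf X$ indicates whether $J\in S$, then
$$\mathrm{app}(\phi,\rho)\ge M^{-1}\inf_{f\in\mathrm{Span}(\phi)}\Delta_S(f).$$
If $\mathsf X$ is the block containing $J$ in a partition of $[K]$ into $M$ sets of size $s$, then $\mathrm{app}(\phi,\rho)$ is the average of these infima over the blocks. In both cases the output marginal is $Q$. We average over a uniform set, or a uniform partition, and over $\phi\sim\pi$. The right side of (1) is at least $\mathrm{val}(w)/2$, which gives both bounds. ∎

### A.2 Witnesses for non-quadratic losses

**Lemma A.2.** Under the hypotheses of Proposition 4.2, there is a witness of positive value of every order $D\ge1$.

*Proof.* Let $g=\psi'$. This function is continuous, odd, and positive on $(0,\infty)$. Suppose that for some $D$ no such witness exists. We show that $g$ is linear on $[-2,2]$.

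Fix $y\in(-1,1)$ and $\mathcal E=\{-1,y,1\}$. The probability measures on $\mathcal E$ form a triangle in an affine plane.

*Step 1: a polynomial minimizer.* Let $\mathcal P$ be the span of the functions on $\mathcal E^s$ that depend on fewer than $D$ coordinates. By coercivity, some $P\in\mathcal P$ minimizes $\mathbb E\Lambda(Z,P(Z))$. First-order optimality says that $w(z)=\partial_t\Lambda(z,P(z))$ is orthogonal to $\mathcal P$, so $w$ is a witness of order $D$. The infimum defining $\kappa(z)$ is attained at $P(z)$, and $\mathbb E[wP]=0$. Hence
$$\mathrm{val}(w)=\mathbb E[\Lambda(Z,P(Z))-\Lambda^*(Z)].$$
By our supposition this is zero, so $P(z)$ minimizes $\Lambda(z,\cdot)$ for every $z$.

The set of minimizers is convex and is unchanged when $z$ is permuted. We may therefore average $P$ over permutations. The result is a polynomial $P_s$ of degree less than $D$ in the empirical measure of $z$. Indeed, the symmetrized indicator of a pattern on $j$ coordinates is proportional to a product of falling factorials of the counts, of total degree $j$.

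Take $s=j!$ with $j\ge D$. Then $|P_s|\le1$ at the points of the triangle with coordinates in $\mathbb Z/D$. These points determine polynomials of degree at most $D$ on the plane, so a subsequence of $(P_s)$ converges to a polynomial $P_\infty$. Passing to the limit at rational $\nu$, and then using continuity, gives
$$\sum_{z\in\mathcal E}\nu(z)\,g(P_\infty(\nu)-z)=0\quad\text{on the whole triangle.}\tag{3}$$

*Step 2: its level lines are parallel.* By (3), $P_\infty(\delta_{\pm1})=\pm1$. Fix $t\in(-1,1)$. The level set $\{P_\infty=t\}$ meets every path in the triangle from $\delta_{-1}$ to $\delta_1$, so it has infinitely many points in the triangle. By (3), these points lie in
$$L_t=\Big\{\nu\text{ in the plane}:\ \sum_z\nu(z)g(t-z)=0\Big\}.$$
This set is a line because $g(t+1)>0>g(t-1)$. Being a polynomial, $P_\infty$ equals $t$ on all of $L_t$. The lines $L_t$ are therefore disjoint, hence parallel.

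*Step 3: a functional equation.* The common direction of these lines has coordinates summing to zero. Its coordinate at $y$ is nonzero, since $g(t+1)\ne g(t-1)$. There is thus a number $b=b(y)$ with
$$g(t-y)=(1-b)g(t+1)+b\,g(t-1),\qquad t\in(-1,1).$$
Setting $t=0$ gives $1-2b=-g(y)/g(1)$. Consequently, for all $t,y\in(-1,1)$,
$$g(t-y)=\frac{g(t+1)+g(t-1)}2-\frac{g(t+1)-g(t-1)}{2g(1)}\,g(y).$$
Taking $y=0$ shows that the first fraction equals $g(t)$. Taking $y=t\ne0$ shows that the second equals 1, which also holds at $t=0$. So $g(t-y)=g(t)-g(y)$ on $(-1,1)^2$. By continuity $g$ is linear on $[-2,2]$, a contradiction. ∎

### A.3 Explicit witnesses

Here $\mathcal E=\{-1,1\}$ and $s\equiv1\pmod4$. We write $\mu=s^{-1}\sum_iz_i$ and $\chi=\prod_iz_i$. Then $|\mu|\ge1/s$, and every multiple of $\chi$ is a witness of order $s$.

**Lemma A.3.** For $r>0$, we have $\mathbb E\big[\chi\,\mu/(\mu^2+r^2)\big]\ge\sqrt s\,e^{-\pi sr/2}$.

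*Proof.* Put $b=sr/2$ and $\zeta=-s/2+ib$. When $z$ has $j$ negative entries, $\chi=(-1)^j$ and $\mu/(\mu^2+r^2)=-\frac s2\,\mathrm{Re}\,(j+\zeta)^{-1}$. We use the partial fraction identity
$$\sum_{j=0}^s(-1)^j\binom sj\frac1{j+\zeta}=\frac{s!}{\prod_{j=0}^s(j+\zeta)}.$$
Pairing the factors $j$ and $s-j$, and noting that $(s+1)/2$ is odd, we find that the expectation equals
$$s\,\frac{(s-1)!!}{s!!}\prod_{j=1}^{(s+1)/2}\Big(1+\frac{b^2}{(j-1/2)^2}\Big)^{-1}.$$
Induction gives $(s-1)!!/s!!\ge s^{-1/2}$. The product formula for $\cosh$ shows that the product is at least $1/\cosh(\pi b)\ge e^{-\pi b}$. ∎

**Lemma A.4.** For $\psi_\infty$, the witness $w=-\chi/s$ has value at least $4\pi^{-2}s^{-3/2}$.

*Proof.* We have $\Lambda(z,t)=1-\mu t$ on $[-1,1]$, with slopes $\pm1$ outside. Since $|w|\le|\mu|\le1$,
$$\kappa=|\mu|-|\mu+w|=\chi\,\mathrm{sign}(\mu)/s.$$
We conclude by Lemma A.3 and the identity $\mathrm{sign}(\mu)=\frac2\pi\int_0^\infty\frac{\mu}{\mu^2+r^2}\mathrm dr$. ∎

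**Lemma A.5.** For $\psi_\gamma$ with $1\le\gamma<\infty$, there is $b_s\ge e^{-10s\sigma}/(50s)$ such that the witness $w=-b_s\chi/(8s)$ has value at least $b_s^2/(16s)$.

*Proof.* Let $\beta=1/\sinh(2\gamma)\le3\sigma$, and use the increasing change of variable $v=\beta\sinh(2\gamma t)$. Its inverse is $T(v)=(2\gamma)^{-1}\operatorname{arsinh}(v/\beta)$. The addition formulas for $\tanh$ give
$$\partial_t\Lambda(z,t)=\frac{v-\mu}{\coth(2\gamma)+\sqrt{\beta^2+v^2}}.\tag{4}$$
The minimizer of $\Lambda(z,\cdot)$ is therefore $T(\mu)\in[-1,1]$. We set $b_s=\mathbb E[\chi T(\mu)]\le1$.

*Lower bound on $b_s$.* Differentiating in $x$ verifies that $\operatorname{arsinh}x=\frac2\pi\int_0^\infty\arctan(x/\cosh u)\,\mathrm du$. Also, $\arctan(\mu/a)=\int_a^\infty\frac\mu{\mu^2+r^2}\mathrm dr$ for $a>0$. By Fubini's theorem,
$$T(\mu)=\frac1{\pi\gamma}\int_\beta^\infty\operatorname{arcosh}(r/\beta)\,\frac{\mu}{\mu^2+r^2}\,\mathrm dr.$$
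Put $E=\log(2+1/(s\beta))$. We apply Lemma A.3 and keep only $r\ge2\beta+1/s$, where $\operatorname{arcosh}(r/\beta)\ge E$. This gives
$$b_s\ge\frac{2E}{\pi^2\gamma\sqrt s}\,e^{-\pi s\beta-\pi/2}.$$
Since $E\ge\log2$,
$$\gamma\le\log(2+1/\beta)\le E+\log s\le E(1+\log_2s)\le2E\sqrt s.$$
Together with $\pi^2e^{\pi/2}<50$ and $\pi\beta\le10\sigma$, this proves the stated bound.

*Value of the witness.* Let $\lambda=b_s/(8s)\le1/(8s)$. The denominator in (4) is at most 4 for $|v|\le2$. Hence $\Lambda(z,t)-w(z)t$ is minimized at some $t=T(v)$ with $|v-\mu|\le4\lambda\le1/(2s)$. On this interval $|v|\ge1/(2s)$, so $T'(v)\le1/(2|v|)\le s$. Thus $|t-T(\mu)|\le4s\lambda$, and
$$\kappa(z)\ge-w(z)t\ge\lambda\chi T(\mu)-4s\lambda^2.$$
Taking expectations gives $\mathrm{val}(w)\ge\lambda b_s-4s\lambda^2=b_s^2/(16s)$. ∎

## B SUPPORTING RESULTS FOR THE UPPER BOUNDS

In this section $\psi$ is 1-Lipschitz. We repeatedly use the following fact. If $\mathsf C$ is a positive trace-class operator and $V$ is spanned by its $r$ leading eigenvectors, then
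$$\langle v,\mathsf Cv\rangle\le\mathrm{Tr}(\mathsf C)/r\quad\text{for every unit vector }v\perp V.\tag{5}$$

### B.1 Error of pooled FPCA

**Definition B.1. (Rule)** An $\varepsilon$-rule of degree $D$ is a measurable function $U:[-1,1]^D\to\mathbb R$ with $|U|\le3^{D+1}$ such that, for every $\nu$, the number $t_\nu=\int U\,\mathrm d\nu^{\otimes D}$ satisfies $\Lambda(\nu,t_\nu)\le\Lambda^*(\nu)+\varepsilon$.

The zero function is a 1-rule of every degree.

**Lemma B.1.** Suppose that an $\varepsilon_D$-rule of degree $D$ exists for every $D\ge1$, and set $\varepsilon_0=1$. Let $d\ge16$. For every $Q$ there is a dictionary $\phi$ of size $d$ such that, for every $\rho$ with output marginal $Q$ and positive input probabilities $(p_x)$,
$$\mathrm{app}(\phi,\rho)\le5d^{-1/8}+\sum_xp_x\,\varepsilon_{D(p_x)},\qquad D(p)=\Big\lfloor\frac{\ell}{4\log(9/p)}\Big\rfloor.$$

*Proof.* For each $1\le D\le\ell$, form $\mathsf G$ from the rule of degree $D$ as in Section 3.3. Include the $r=\lfloor\sqrt d\rfloor$ leading eigenfunctions of $\mathbb E[\mathsf G\otimes\mathsf G]$ in the dictionary, and call their span $V_D$. This uses at most $d$ atoms.

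Fix an input $x$ of probability $p$, and let $D=D(p)$. If $D=0$, we predict zero. Otherwise let $q$ be the density of the conditional distribution of $\mathsf Y$ with respect to $Q$. Since $q\le1/p$, we have $\mathbb E_Qq^2\le1/p$. Put
$$f=\mathbb E\Big[\mathsf G\prod_{i\le D}q(\mathsf Y_i)\Big].$$
Then $f(\theta)=t_{\nu_\theta}$, where $\nu_\theta$ is the conditional distribution of $\mathsf Y(\theta)$. So $f$ has conditional excess risk at most $\varepsilon_D$.

For a unit vector $v\perp V_D$, the Cauchy–Schwarz inequality and (5) give
$$|\langle f,v\rangle|\le3^{D+1}p^{-D/2}r^{-1/2}\le3d^{1/8}r^{-1/2}\le5d^{-1/8}.$$
The conditional risk is 1-Lipschitz on $\mathsf L^2$. Projecting $f$ onto $V_D$ therefore costs at most $5d^{-1/8}$. ∎

### B.2 A rule for all Lipschitz losses

**Lemma B.2.** For every $D\ge1$ there is a $2\pi/(D+1)$-rule of degree $D$.

*Proof.* Define the polynomial $P$ by letting $P(\cos\varphi)$ be the Fejér mean of order $D$ of $\mathrm{sign}(\cos\varphi)$. Then $\deg P\le D$ and $|P|\le1$ on $[-1,1]$. The normalized Fejér kernel has mass at most $\pi/((D+1)a)$ outside $[-a,a]$. Taking $a=|\varphi-\pi/2|\ge|\cos\varphi|$ for $\varphi\in[0,\pi]$ yields
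$$|u|-uP(u)\le2\pi/(D+1),\qquad|u|\le1.\tag{6}$$
Write $P(u)=\sum_jc_ju^j$. The Chebyshev coefficients of $P$ are bounded by 2, and the absolute coefficients of the $j$-th Chebyshev polynomial sum to at most $3^j$. Hence $\sum_j|c_j|\le3^{D+1}$.

With $\psi'$ the right derivative, set
$$U(y_1,\dots,y_D)=-\frac12\int_{-1}^1\sum_jc_j\prod_{i\le j}\psi'(t-y_i)\,\mathrm dt.$$
This satisfies the required bound on $|U|$.

Let $G(t)=\int\psi'(t-y)\,\mathrm d\nu(y)$, which is nondecreasing with values in $[-1,1]$. Let $a(t)=(1-P(G(t)))/2\in[0,1]$, so that $t_\nu=-1+\int_{-1}^1a$. Integrating the inequality $(a(t)-1_{t<t_\nu})(G(t)-G(t_\nu))\ge0$ gives
$$\Lambda(\nu,t_\nu)-\Lambda(\nu,-1)=\int_{-1}^{t_\nu}G\le\int_{-1}^1aG.$$
Moreover $\Lambda^*(\nu)-\Lambda(\nu,-1)=\int_{-1}^1\min(G,0)$. The excess is thus at most $\frac12\int_{-1}^1(|G|-GP(G))$, and (6) concludes the proof. ∎

### B.3 A rule for the logcosh loss

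**Lemma B.3.** For $\psi_\gamma$ with $1\le\gamma<\infty$ and every $D\ge1$, there is an $\varepsilon$-rule of degree $D$ with $\varepsilon=15\sigma^{-1}e^{-\sigma\lfloor D/2\rfloor/80}$.

*Proof.* Let $m=\lfloor D/2\rfloor$. If $m=0$ we use the zero rule. Otherwise we write the minimizer as a contour integral and replace its denominator by a polynomial.

*Contour formula.* Let $G(\zeta)=\int\tanh(\gamma(\zeta-y))\,\mathrm d\nu(y)$ and $\tau=\pi/(4\gamma)$. Recall that
$$\tanh(a+ib)=\frac{\sinh2a+i\sin2b}{\cosh2a+\cos2b}.$$
In the strip $|\mathrm{Im}\,\zeta|\le\tau$, the function $G$ is holomorphic and $\mathrm{Im}\,G$ has the sign of $\mathrm{Im}\,\zeta$. On the real axis $G'>0$. The only zero of $G$ in the strip is thus the minimizer $t^*$ of $\Lambda(\nu,\cdot)$, and it is simple. As $\mathrm{Re}\,\zeta\to\pm\infty$, $G$ tends to $\pm1$ and $G'$ decays exponentially. With $\Gamma=\mathbb R+i\tau$, the residue theorem and conjugate symmetry give
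$$t^*=-\frac1\pi\,\mathrm{Im}\int_\Gamma\frac{\zeta\,G'(\zeta)}{G(\zeta)}\,\mathrm d\zeta.\tag{7}$$
Since $|\cosh(a+i\pi/4)|^2=\frac12\cosh2a$, we also have, for $|y|\le1$,
$$\int_\Gamma|\zeta|\,\big|\gamma\operatorname{sech}^2(\gamma(\zeta-y))\big|\,|\mathrm d\zeta|\le\int_{\mathbb R}\Big(1+\frac\pi4+\frac{|u|}2\Big)\operatorname{sech}u\,\mathrm du\le3\pi.\tag{8}$$

*Distance from zero.* Write $G(t+i\tau)=\xi+i\eta$, so that
$$\xi=\int\tanh(2\gamma(t-y))\,\mathrm d\nu(y),\qquad\eta=\int\operatorname{sech}(2\gamma(t-y))\,\mathrm d\nu(y).$$
We claim that $|\xi|\ge1/2$ or $\eta\ge\sigma/5$. By symmetry assume $t\ge0$, and let $q=\nu\{y:|t-y|\le1\}$. All other $y$ satisfy $t-y>1$, so $\xi\ge(1-q)\tanh2-q$. If $|\xi|<1/2$, this forces $q\ge1/5$, whence $\eta\ge q\operatorname{sech}(2\gamma)\ge\sigma/5$. In both cases,
$$|G|\ge\sigma/5\quad\text{and}\quad\eta+\xi^2\ge\sigma/5\quad\text{on }\Gamma.$$

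*Polynomial replacement.* Let $\omega(u)=1+iu/2-u^2/4$ and $r=(\eta+\xi^2)/4\in[\sigma/20,1/2]$. At $u=\xi+i\eta$,
$$0\le\mathrm{Re}\,\omega=1-\frac\eta2+\frac{\eta^2-\xi^2}4\le1-r,\qquad(\mathrm{Im}\,\omega)^2=\frac{\xi^2(1-\eta)^2}4\le r.$$
Hence $|\omega|^2\le1-r/2$, and $|\omega(G)|\le e^{-\sigma/80}$ on $\Gamma$.

The polynomial $P(u)=(1-\omega(u)^m)/u$ has degree $2m-1$, and its absolute coefficients sum to at most $(7/4)^m$. On $\Gamma$ it satisfies
$$|P(G)-1/G|\le5\sigma^{-1}e^{-\sigma m/80}.$$
Define $t_\nu$ by replacing $1/G$ with $P(G)$ in (7). Expanding $G'P(G)$ expresses $t_\nu$ as $\int U\,\mathrm d\nu^{\otimes2m}$, with $U$ independent of $\nu$. By (8), we have $|U|\le3(7/4)^m\le3^{D+1}$ and $|t_\nu-t^*|\le15\sigma^{-1}e^{-\sigma m/80}$. The result follows because $\Lambda(\nu,\cdot)$ is 1-Lipschitz. ∎

## C PROOFS FOR SECTION 4

### C.1 Proof of Proposition 4.1

Let $V$ be spanned by the $d$ leading eigenfunctions of $\mathbb E[\mathsf Y\otimes\mathsf Y]$, and let $f_x=\mathbb E[\mathsf Y\mid\mathsf X=x]$. For a unit vector $v\perp V$, Jensen's inequality and (5) give $p_x\langle f_x,v\rangle^2\le\mathbb E\langle\mathsf Y,v\rangle^2\le1/d$. The approximation error is $\sum_xp_x\,\mathrm{dist}(f_x,V)^2\le N/d$. ∎

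### C.2 Proof of Proposition 4.2

Take $D\ge3/a$ and the witness given by Lemma A.2, which does not depend on $d$. The smallest $M$ allowed in Lemma A.1 is at most a constant times $d^{3/D}\le d^a$. That lemma and monotonicity in $N$ give all the claims. ∎

### C.3 Proof of Proposition 4.3

Since $D(p)+1\ge\ell/(4\log(9/p))$, Lemmas B.1 and B.2 give
$$\mathrm{app}(\phi,\rho)\le5d^{-1/8}+\frac{8\pi}\ell\sum_xp_x\log\frac9{p_x}\le5d^{-1/8}+\frac{8\pi\log(9N)}\ell.$$
This proves the upper bound and the "if" direction.

Conversely, suppose that $d\le N^b$ along a subsequence, for a fixed $b>0$. Apply Proposition 4.2 with $a=1/(2b)$, so that $N\ge d^{2a}$. If $d^a\ge C'$, then $\mathsf A_N\ge c'$. Otherwise $\mathsf A_N\ge\mathsf A_2\ge c'/C'$. In both cases the error stays away from zero. ∎

### C.4 Proof of Proposition 4.4

*Absolute loss.* We apply Lemmas A.1 and A.4 with $M=2$. The required condition follows from $2^{s/3}\ge15d\sqrt s$, which holds for some $s\equiv1\pmod4$ with $s\le C\ell$. This gives $\mathsf A_2\ge c\ell^{-3/2}$ with $2s$ output functions. The upper bound is Proposition 4.3. These two bounds imply the first display of the proposition for $\gamma=\infty$.

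*Lower bound for finite $\gamma$.* Choose $s\equiv1\pmod4$ and $M$ with
$$\frac\ell{1+\alpha}\le s\le\frac\ell{1+\alpha}+4,\qquad M=\lceil e^{30(1+\alpha)}\rceil.$$
For the witness of Lemma A.5, we have $6dW/\mathrm{val}(w)\le12d/b_s\le600\,ds\,e^{10s\sigma}$. Since $\sigma\le e^{-2}$,
$$\tfrac s3\log M\ge10s(1+\alpha)\ge\ell+9s\ge\ell+\log(600s)+10s\sigma.$$
Lemma A.1 therefore applies. Using $s\le5\ell$ and $s\sigma\le\alpha+1$, we obtain
$$\mathsf A_2\ge\frac{b_s^2}{32sM}\ge c\,\ell^{-3}e^{-50\alpha}.$$
The number of output functions is $Ms\le Ce^{30\alpha}\ell$.

*Upper bound for finite $\gamma$.* If $\alpha<1$, Proposition 4.3 suffices. Let $\alpha\ge1$, so that $1/\sigma=\ell/\alpha^2\le\ell$. With $u=\log(9/p)$ we have $\lfloor D(p)/2\rfloor\ge\ell/(8u)-1$. Lemma B.3 and the arithmetic–geometric mean inequality give
$$p\,\varepsilon_{D(p)}\le\frac C\sigma\exp\Big(-u-\frac{\alpha^2}{640u}\Big)\le C\ell\,e^{-\alpha/13}.$$
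Also $d^{-1/8}\le e^{-\alpha/8}$. By Lemma B.1, $\mathsf A_N\le CN\ell e^{-\alpha/13}$. By Proposition 4.3, $\mathsf A_N\le CN/\ell$. The geometric mean of these two bounds, with weights $1/4$ and $3/4$, is $CN\ell^{-1/2}e^{-\alpha/52}$. ∎

### C.5 Proof of Proposition 4.5

*Item 1.* Take $\mathcal X=[2]$ and $k(x,x')=1_{x=x'}$. Clipping a regressor to $[-1,1]$ does not increase its risk and makes its RKHS norm at most $\sqrt2$. The comparator is therefore the Bayes risk.

*Items 2 and 4.* By the singular value decomposition, every $f\in\mathcal B_k$ can be written $f(x)=\sum_ja_j(x)v_j$. Here $\sum_ja_j(x)^2\le1$, and the $v_j$ are orthogonal with nonincreasing norms and $\sum_j\|v_j\|_2^2\le4$. Keeping the first $d$ terms changes each $f(x)$ by at most $\|v_{d+1}\|_2\le2/\sqrt d$. This proves item 4.

For item 2, let $\Pi$ be the projection onto the space $V$ of Section C.1. By (5) and the Cauchy–Schwarz inequality,
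$$\mathcal R(\Pi f)-\mathcal R(f)\le2\,\mathbb E\langle\mathsf Y-\Pi\mathsf Y,f(\mathsf X)\rangle\le\frac2{\sqrt d}\sum_j\big(\mathbb Ea_j(\mathsf X)^2\big)^{1/2}\|v_j\|_2\le\frac4{\sqrt d}.$$

*Item 3.* Let $D$ be the largest integer with $(2D+1)^D\le\sqrt d$, so that $D\asymp\ell/\log\ell$. Round the outputs pointwise to the grid $\mathcal E=\{j/D:|j|\le D\}$, writing $\bar{\mathsf Y}$ for the result. This changes every risk by at most $1/(2D)$.

Draw $D$ independent pairs $(\mathsf X_i,\mathsf Y_i)$ from $\rho$. For $z\in\mathcal E^D$, let $I_z$ be the indicator of the set $\{\theta:(\bar{\mathsf Y}_i(\theta))_{i\le D}=z\}$. The operator $\sum_z\mathbb E[I_z\otimes I_z]$ has trace 1 and depends only on $Q$. We take its $d$ leading eigenfunctions as the dictionary, with span $V$.

For each $z$, run subgradient descent in the scalar RKHS of $k$, with step $\eta=2/\sqrt D$:
$$g_1=0,\qquad g_{i+1}=g_i-\eta\,\psi'(g_i(\mathsf X_i)-z_i)\,k(\mathsf X_i,\cdot).$$
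Let $g^z=D^{-1}\sum_{i\le D}g_i$, so that $|g^z(x)|\le2\sqrt D$. Define $F(x)=\sum_z\mathbb E[g^z(x)I_z]$.

For convex 1-Lipschitz losses, the average regret of these iterates against any $g$ is at most $\|g\|^2/(2\eta D)+\eta/2$ (Zinkevich, 2003). Fix $f\in\mathcal B_k$. For almost every $\theta$, we apply this bound with $z=(\bar{\mathsf Y}_i(\theta))_i$ and $g=f(\cdot)(\theta)$. The iterate $g_i$ is then independent of the $i$-th pair, and $\int\|f(\cdot)(\theta)\|^2\mathrm d\theta\le4$. Taking expectations, applying Jensen's inequality, integrating over $\theta$ and undoing the rounding, we get
$$\mathcal R(F)\le\mathcal R(f)+2/\sqrt D+1/D.$$

Finally, for a unit vector $v\perp V$, the Cauchy–Schwarz inequality and (5) give
$$|\langle F(x),v\rangle|\le2\sqrt D\,(2D+1)^{D/2}d^{-1/2}\le2\sqrt D\,d^{-1/4}.$$
Projecting $F$ onto $V$ costs at most this amount. The total error is at most $C/\sqrt D$, as claimed. ∎
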